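# Distributed Nyström Kernel Learning on Arbitrary Partitions: Sharp Bounds on Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed Nyström kernel ridge regression when the $N$ samples are assigned to processors in an arbitrary, possibly data-dependent, way. Let $r$ and $\gamma$ be the regularity and capacity exponents, and let $\lambda=N^{-1/(2r+\gamma)}$. Yin et al. (2021) obtain the optimal learning rate with $M$ communications if every processor holds $\lambda^{-1}(N\lambda)^{1/(M+2)}$ i.i.d. points. We show that a single i.i.d. reference sample of size $\lambda^{-1}(N\lambda)^{1/S_M}$ suffices, up to logarithms, where $S_M=\sum_{t=0}^M(1+\frac1{2r})^t$ grows exponentially in $M$. The number of processors, their sizes and the allocation of the other data are unrestricted. We also prove an information-theoretic lower bound that allows arbitrary encodings. For messages nearly linear in the effective dimension, it shows that the exponent $1/S_M$ is exact for every $M$ when $r=1/2$. For all $r\in[1/2,1]$ and $\gamma\in(0,1]$, the trade-off is optimal up to an additive constant in $M$.

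## 1. Introduction

Kernel ridge regression (KRR) attains the minimax rate $N^{-2r/(2r+\gamma)}$ under standard regularity and capacity conditions (Caponnetto & De Vito, 2007). Nyström subsampling (Rudi et al., 2015) and distributed learning (Zhang et al., 2015) reduce its cost while keeping this rate.

Yin et al. (2021) combined the two techniques with Newton-type communications. Their Theorem 3 gives the optimal rate in probability when the number of processors satisfies

$$p\lesssim (N\lambda)^{1-\frac1{M+2}},\qquad \lambda=N^{-\frac1{2r+\gamma}}. \tag{1}$$

This result has two limitations. The exponent improves only like $1/M$. In addition, every processor must hold an equally large i.i.d. sample of the population, which fails when data are grouped by user, region or label.

We address both limitations. Put

$$q=1+\frac1{2r},\qquad S_M=1+q+\dots+q^M=(2r+1)q^M-2r.$$

Firstly, we give an algorithm with decreasing regularization (DKRR-NY-DR) that reaches the optimal rate in $M$ rounds for every $p\le N$ and every partition. It needs one reference sample of about $\lambda^{-1}(N\lambda)^{1/S_M}$ points. Secondly, in the setting of Yin et al., one processor can supply that sample, and $M+2$ in Eq.(1) becomes $S_M$. Finally, we prove a lower bound for general protocols. In the basic setting ($r=1/2$, $\gamma=1$), the bounds match up to a logarithm: with messages of about $\sqrt N$ numbers, $M$ rounds handle all partitions exactly when the reference sample has size at least about $N^{2^M/(2^{M+1}-1)}$.

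Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the algorithm and Section 5 states the bounds. All proofs are in the supplementary part.

## 2. Related Work

**Distributed KRR with i.i.d. allocation.** Averaging local estimators is optimal in expectation for $p$ up to nearly $N\lambda$ (Lin & Cevher, 2020). Lin et al. (2020) introduced Newton-type communications, which were adapted to random features by Liu et al. (2021) and to Nyström centers by Yin et al. (2021). Later work treats targets outside the hypothesis space (Li et al., 2023) and robust gradient descent (Meng et al., 2026). These analyses require every local sample to represent the population.

**Preconditioning by a subsample.** Combining a global gradient with a Hessian estimated from a subsample is a known idea (Shamir et al., 2014; Zhang & Xiao, 2015; Jordan et al., 2019). It also underlies FALKON (Rudi et al., 2017; 2018). With a single subsample, such methods do not depend on the partition, so they are the closest competitors here. At a fixed $\lambda$, their usual analysis gains a factor of about $(n\lambda)^{-1/2}$ per round from $n$ points. This leads to $n\approx\lambda^{-1}(N\lambda)^{\Theta(1/M)}$.

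Newton methods with geometrically decreasing regularization appear in Mokhtari et al. (2016) and Marteau-Ferey et al. (2019). We use the same type of update, with a different schedule and analysis.

**Lower bounds.** Barnes et al. (2020) and Yuan et al. (2025) bound the number of bits needed for estimation under i.i.d. allocation. Arjevani & Shamir (2015) bound rounds in distributed optimization by splitting a chain-like quadratic between machines. Their multi-round bounds restrict the form of the updates. We borrow this splitting and the round-by-round structure of pointer chasing (Nisan & Wigderson, 1993), and carry out the induction in Wasserstein distance.

## 3. Background

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be i.i.d. from $\rho$. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel, normalized so that $K(x,x)\le1$. Write $K_x=K(x,\cdot)$, $C=\mathbb E[K_x\otimes K_x]$, $C_\mu=C+\mu I$ and $\|f\|_\rho^2=\mathbb Ef(x)^2$. The goal is to minimize $\mathcal E(f)=\mathbb E(f(x)-y)^2$ over $\mathcal H$.

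### 3.1. KRR with Nyström

Given centers $\tilde x_1,\dots,\tilde x_m$, Nyström KRR minimizes the regularized empirical risk over the span of the $K_{\tilde x_i}$. We use a subspace $V$ of this span, generated by the eigenvectors of $\frac1m\sum_iK_{\tilde x_i}\otimes K_{\tilde x_i}$ with eigenvalue above $2\lambda$.

Let $P$ be the orthogonal projection onto $V$, $k=\dim V$ and $\phi(x)=PK_x$. All processors compute the same orthonormal basis of $V$ from the kernel matrix of the centers.

### 3.2. Distributed Learning on Arbitrary Partitions

The global processor holds a labeled *reference sample* $D_0\subset D$ of size $n_0$, chosen independently of the data. It may be drawn uniformly from $D$ during setup, as Nyström centers are. It may also be the data of one representative processor, which then acts as the global processor.

The remaining data $D'=D\setminus D_0$ are split into $D_1,\dots,D_p$ by any rule, which may depend on all inputs and labels. A *round* consists of one broadcast followed by one simultaneous upload from the local processors.

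## 4. DKRR-NY with Decreasing Regularization (DKRR-NY-DR)

Throughout, $\lambda=N^{-1/(2r+\gamma)}$ and $d=\lambda^{-\gamma}$, so the optimal rate is $\lambda^{2r}=d/N$.

### 4.1. Motivation

A Newton step at level $\lambda_t$, with a Hessian built from $n$ points, multiplies the previous error by about $(n\lambda_t)^{-1/2}$ and adds a bias $\lambda_t^r$. Early steps can tolerate a large bias, so they should use a large $\lambda_t$ and contract faster. Balancing the two effects gives

$$\lambda_t=\lambda\, z^{\,q^{M-t}-1}\quad(0\le t\le M),\qquad z=(N\lambda)^{1/S_M}. \tag{2}$$

For $\gamma<1$, this schedule deliberately undersmooths the initial estimator. Its noise is spread over many directions, and the later steps damp it faster than their operator norms indicate. Lemma 4 quantifies this effect, which supplies the dependence on $\gamma$.

### 4.2. The Algorithm

**Algorithm 1** (DKRR-NY-DR)

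**Input:** $D_0$ with $n_0=m+(M+1)n$, the subsets $D_1,\dots,D_p$, and the levels in Eq.(2).

- **Global processor:** Split $D_0$ into $m$ centers and batches $\mathcal B_0,\dots,\mathcal B_M$ of size $n$. Broadcast the centers. With $\hat\Sigma_t=\frac1n\sum_{\mathcal B_t}\phi(x)\otimes\phi(x)$, compute
$$f_0=(\hat\Sigma_0+\lambda_0I)^{-1}\frac1n\sum_{\mathcal B_0}y\,\phi(x).$$
- **For** $t=1,\dots,M$:
  - **Global processor:** Broadcast $f_{t-1}$.
  - **Local processor $j$:** Upload $G_{j,t}=\sum_{D_j}(f_{t-1}(x)-y)\phi(x)$, with each coordinate rounded to the nearest multiple of $1/N$.
  - **Global processor:** Compute
$$f_t=f_{t-1}-(\hat\Sigma_t+\lambda_tI)^{-1}\Big(\frac1{|D'|}\sum_{j}G_{j,t}+\lambda_tf_{t-1}\Big).$$

**Output:** $f_M$.

### 4.3. Complexity Analysis

(1) Time: Computing the basis takes $\mathcal O(m^3)$. Each round then takes $\mathcal O(m|D_j|+mk)$ on processor $j$, and $\mathcal O(nmk+k^3+pk)$ on the global processor.

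(2) Space: Each processor uses $\mathcal O(m^2)$ in addition to its data.

(3) Communication: After setup, each processor receives and sends $k=\mathcal O(d)$ numbers per round. Only the sum of the uploads is used.

## 5. Theoretical Analysis

### 5.1. Basic Assumptions

We use the four assumptions of Yin et al. (2021), with their two noise constants merged and with $b,Q,R\ge1$.

**Assumption 1.** Some $f_{\mathcal H}\in\mathcal H$ minimizes $\mathcal E$ over $\mathcal H$.

**Assumption 2.** Almost surely, $\mathbb E[|y-f_{\mathcal H}(x)|^e\mid x]\le\frac12e!\,b^e$ for all integers $e\ge2$.

**Assumption 3.** For some $\gamma\in(0,1]$ and all $\mu>0$, $\mathcal N(\mu):=\operatorname{Tr}(CC_\mu^{-1})\le Q\mu^{-\gamma}$.

**Assumption 4.** For some $r\in[1/2,1]$, $f_{\mathcal H}=C^{r-1/2}g$ with $\|g\|_{\mathcal H}\le R$.

Assumption 1 gives $\mathbb E[(y-f_{\mathcal H}(x))K_x]=0$ and $\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\rho^2$ for $f\in\mathcal H$. The function $f_{\mathcal H}$ need not equal $\mathbb E[y\mid x]$.

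### 5.2. Optimal Learning Rate for DKRR-NY-DR in Probability

**Theorem 1.** *There are absolute constants $c_0,c$ for which the following holds under Assumptions 1–4. Let $N\ge3$, $M\ge1$, $\delta\in(0,1)$ and $L=\log(N/\delta)$, and suppose $N\lambda\ge(c_0ML)^4$. Run Algorithm 1 with $m=\lceil c_0L/\lambda\rceil$ and $n=\lceil c_0Lz/\lambda\rceil$, so that*

$$n_0\le 6c_0ML\;\lambda^{-1}(N\lambda)^{1/S_M}. \tag{3}$$

*With probability at least $1-\delta$, simultaneously for every $p\le N$ and every partition,*

$$\|f_M-f_{\mathcal H}\|_\rho^2\le c\Big(R^2+b^2Q\log\frac4\delta\Big)N^{-\frac{2r}{2r+\gamma}},$$

*and every upload consists of at most $2Qd$ numbers of $\mathcal O(\log N)$ bits.*

*Proof.* See Appendix B. □

**Corollary 1.** *Under the conditions of Theorem 1, split $D$ into $p$ equal parts independently of the data. If*

$$p\le\frac{(N\lambda)^{1-1/S_M}}{6c_0ML},$$

*then the same error bound holds, and the $m$ centers are the only data points transmitted.*

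*Proof.* By Eq.(3), $N/p\ge n_0$. The first processor takes $D_0$ from its own data and acts as the global processor. □

With $M$ communications, the algorithm of Yin et al. makes $2M+1$ uploads. With the same number of uploads, Corollary 1 replaces $M+2$ in Eq.(1) by $S_{2M+1}$, which is strictly larger for every $M\ge0$. In the basic setting with three uploads, the range of $p$ grows from $N^{1/3}$ to $N^{7/15}$, up to logarithms.

### 5.3. Lower Bound for General Communication Strategies

An *$(M,B,n_0)$-protocol* runs for $M$ rounds and uploads bit strings of prescribed lengths, totaling at most $B$ bits. A message may be any function of the sender's data, the whole reference sample, shared randomness and all messages of earlier rounds. Broadcasts and computation are therefore unrestricted. The output is any $\hat f\in\mathcal H$ determined by $D_0$, the randomness and the messages.

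**Theorem 2.** *Fix $r$, $\gamma$ and $M\ge1$. Let $\beta_j=(1-q^{-2})q^{-j}$, and fix an integer $j\ge0$ with $\beta_j(2r+\gamma-1)\le\gamma$. Suppose that*

$$B\le d^2(N\lambda)^{-\beta_j}\qquad\text{and}\qquad n_0=o\big(\lambda^{-1}(N\lambda)^{1/S_{M+j}}\big).$$

*For every $A>0$ and all large $N$, there are a kernel and a rule assigning samples to two processors by their inputs with the following property. For every $(M,B,n_0)$-protocol, some $\rho$ satisfying Assumptions 1–4 with $b=3$ and $Q=R=1$ gives*

$$\Pr\Big(\|\hat f-f_{\mathcal H}\|_\rho^2\ge A\,N^{-\frac{2r}{2r+\gamma}}\Big)\ge\frac12 .$$

*Proof.* See Appendix C. □

On two processors, Algorithm 1 uploads $\mathcal O(Md\log N)$ bits. For $r=1/2$ we may take $j=0$, and Theorem 2 allows $d^{5/4}$ bits. Thus Eq.(3) is sharp up to its logarithm, for every $\gamma$ and every fixed $M$. The same holds whenever $4r^2\gamma>(2r-1)(4r+1)$.

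For the other parameters, and for any budget $B\le d^{2-\epsilon}$, a large enough $j=j(r,\gamma,\epsilon)$ is admissible. The bounds then differ by at most $j$ rounds. A subquadratic budget is necessary for such a statement, since the normal equations on $V$ can be uploaded in one round with $\mathcal O(d^2)$ numbers.

**Corollary 2.** *Fix $\delta,\epsilon\in(0,1/2)$ and $a\ge2$. Allow $n_0\le\lambda^{-1}\log^aN$ and $d^{2-\epsilon}$ bits per processor. For large $N$, $\lceil\log_q\log N\rceil$ rounds suffice for the optimal rate on all partitions with confidence $1-\delta$. No protocol achieves this with at most $\log_q\log N-4\log_q\log\log N$ rounds.*

*Proof.* See Appendix D. □

### 5.4. Compared with the Related Work

*Table 1. Requirements for the optimal rate at fixed $M$, without logarithmic factors.*

| Algorithm | Who needs i.i.d. data | Size of that sample | Uploads | Type |
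|---|---|---|---|---|
| Averaging (Lin & Cevher, 2020) | every processor | about $\lambda^{-1}$ | $1$ | expectation |
| DKRR-NY-CM (Yin et al., 2021) | every processor | $\lambda^{-1}(N\lambda)^{1/(M+2)}$ | $2M+1$ | probability |
| Preconditioning at fixed $\lambda$ | one processor | $\lambda^{-1}(N\lambda)^{\Theta(1/M)}$ | $M$ | probability |
| **DKRR-NY-DR (Theorem 1)** | one processor | $\lambda^{-1}(N\lambda)^{1/S_M}$ | $M$ | probability |
| **Lower bound (Theorem 2)** | one processor | $\lambda^{-1}(N\lambda)^{1/S_{M+j}}$ | $M$ | probability |

Among methods that tolerate arbitrary partitions, the exponent falls from order $1/M$ to order $q^{-M}$. When all processors hold i.i.d. data, Corollary 1 improves Eq.(1), but it does not exceed the range known for averaging in expectation. Theorem 2 shows that the one-round guarantee of averaging cannot extend to arbitrary partitions with short messages.

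The lower bound concerns the worst partition and counts total bits, so it does not exclude savings when very many processors supply a large total bandwidth. Its hard distributions also have $f_{\mathcal H}\ne\mathbb E[y\mid x]$, as the assumptions permit.

## 6. Conclusions

Distributed Nyström regression can attain the optimal rate without balanced processors, random allocation or a bound on their number. It needs one reference sample, whose size exceeds $\lambda^{-1}$ by a factor of about $(N\lambda)^{1/S_M}$. For short messages this factor is unavoidable when $r=1/2$, and in general it is unavoidable up to a constant shift in $M$. Removing that shift, and proving a lower bound for well-specified models, are left open.

# SUPPLEMENTARY

## A. Notations and Preliminaries

The letter $c$ denotes absolute constants that do not depend on $c_0$, and $c_0$ is taken sufficiently large. Unmarked norms are Hilbert or operator norms, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We write $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance.

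**Proposition 1** (Rudi et al., 2015; restated as Proposition 2 of Yin et al., 2021). *Let $\hat C$ be the empirical covariance of $n'$ i.i.d. inputs. Let $\mu,\tau\in(0,1]$ and $u=1+\log\frac1{\mu\tau}\le n'\mu$. With probability at least $1-\tau$,*
$$\|C_\mu^{-1/2}(\hat C-C)C_\mu^{-1/2}\|\le c\sqrt{u/(n'\mu)}.$$

The cited statement assumes $\mu\le\|C\|$. To drop this, apply it to $(K_x,\varsigma)\in\mathcal H\oplus\mathbb R$ with an independent random sign $\varsigma$, and restrict to $\mathcal H$.

**Proposition 2** (Pinelis & Sakhanenko, 1986). *Let $X_1,\dots,X_{n'}$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|X_1\|^e\le\frac12e!\,s^2h^{e-2}$ for all integers $e\ge2$. With probability at least $1-\tau$ and $u=\log(2/\tau)$,*
$$\Big\|\frac1{n'}\sum_iX_i-\mathbb EX_1\Big\|\le c\big(s\sqrt{u/n'}+hu/n'\big).$$

**Proposition 3** (Talagrand, 1996). *Every law $\mathcal P$ on a Euclidean space satisfies $W_2^2(\mathcal P,\mathsf N(0,I))\le2\,\mathrm{KL}(\mathcal P\|\mathsf N(0,I))$.*

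We also use three classical facts.

- Cordes' inequality: $\|X^sY^s\|\le\|XY\|^s$ for positive operators and $0<s\le1$.
- A $k\times k'$ standard Gaussian matrix with $k'\le k$ has norm at most $3\sqrt k$ with probability at least $1-\exp(-k/2)$.
- Anderson's inequality: among balls of a given radius, the centered one has the largest measure under a centered Gaussian.

## B. Proof of Theorem 1

Put $a_t=z^{-q^{M-t}/2}=\sqrt{\lambda/(z\lambda_t)}\le1$. Since $1<q\le2$, Eq.(2) gives

$$a_t^2\le a_{t-1}\le a_t,\qquad a_t\lambda_{t-1}^r=\lambda_t^r,\qquad \prod_{t=0}^Ma_t^2=\frac1{N\lambda},\qquad a_M^2=\frac1z,\qquad \frac L{n\lambda_t}\le\frac{a_t^2}{c_0}. \tag{4}$$

Since $S_M\ge(2r+1)(q^M-1)$, we have $\lambda\le\lambda_t\le\lambda(N\lambda)^{1/(2r+1)}\le1$. Since $z\le\sqrt{N\lambda}$, Eq.(3) and the condition on $N\lambda$ give $|D'|\ge N/2$.

### B.1. Error Decomposition for DKRR-NY-DR in Probability

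Let $\hat C_0$ and $\hat C'$ be the empirical covariances of $\mathcal B_0$ and $D'$ on $\mathcal H$. On $V$, define $\Sigma=PCP$, $\Sigma'=P\hat C'P$, $\Sigma_t=\Sigma+\lambda_tI$ and

$$\Delta_t=\Sigma_t^{-1/2}(\hat\Sigma_t-\Sigma)\Sigma_t^{-1/2},\qquad \Delta_t'=\Sigma_t^{-1/2}(\Sigma'-\Sigma)\Sigma_t^{-1/2},\qquad J_t=(I+\Delta_t)^{-1},$$

$$O_t=\Sigma_t^{1/2}\Sigma_{t-1}^{-1/2},\qquad T_t=J_t(\Delta_t-\Delta_t')O_t,\qquad U_t=T_M\cdots T_{t+1},\qquad U_M=I.$$

Note that $\|O_t\|\le1$. Let $h=(I-P)f_{\mathcal H}$. Let $\zeta_0$ and $\zeta'$ be the averages of $(y-f_{\mathcal H}(x))\phi(x)$ over $\mathcal B_0$ and $D'$. Let $\omega_t$ be the rounding error in the averaged gradient, so that $\|\omega_t\|\le\sqrt k/N$ for every partition.

**Lemma 1.** *The vectors $v_t=\Sigma_t^{1/2}(f_t-Pf_{\mathcal H})$ satisfy*

$$v_M=\sum_{t=0}^MU_tw_t+U_0J_0\Sigma_0^{-1/2}\zeta_0, \tag{5}$$

*where $w_0=J_0\Sigma_0^{-1/2}(P\hat C_0h-\lambda_0Pf_{\mathcal H})$ and, for $t\ge1$,*
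$$w_t=J_t\Sigma_t^{-1/2}(P\hat C'h-\lambda_tPf_{\mathcal H}+\zeta'-\omega_t).$$

*Proof.* Put $e_t=f_t-Pf_{\mathcal H}$. The averaged upload in round $t$ equals $\Sigma'e_{t-1}-P\hat C'h-\zeta'+\omega_t$. Hence

$$(\hat\Sigma_t+\lambda_tI)e_t=(\hat\Sigma_t-\Sigma')e_{t-1}+P\hat C'h-\lambda_tPf_{\mathcal H}+\zeta'-\omega_t,$$

which is $v_t=T_tv_{t-1}+w_t$. In the same way, $v_0=w_0+J_0\Sigma_0^{-1/2}\zeta_0$. Unrolling the recursion gives Eq.(5). □

### B.2. Proof of Theorem 1

Unless stated otherwise, Propositions 1 and 2 are applied with $\tau=\delta/N^2$, so that $u\le4L$. There are $\mathcal O(M)$ such applications, with total failure probability at most $\delta/4$. None of the events depends on the partition, and we work on their intersection.

**Lemma 2.** *The empirical covariances $\hat C$ of the centers, of $\mathcal B_0$ and of $D'$ satisfy $\frac12C_\lambda\preceq\hat C+\lambda I\preceq\frac32C_\lambda$. Moreover, $\|\Delta_t\|\le a_t/16$ and $\|J_t\|\le2$ for $t\ge0$, while $\|\Delta'_t\|\le a_{t-1}/16$ and $\|T_t\|\le a_t/4$ for $t\ge1$.*

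*Proof.* The first claim is Proposition 1 at $\mu=\lambda$. The conclusion of that proposition is an inequality between quadratic forms, so it restricts to $V$. At $\mu=\lambda_t$, it bounds $\Delta_t$ by Eq.(4).

For $\Delta'_t$, note that $1+(q-1)q^{M-t}\le1+q^M/2\le3S_M/4$. Therefore

$$\frac{L}{|D'|\lambda_ta_{t-1}^2}\le\frac{2L\,z^{1+(q-1)q^{M-t}}}{N\lambda}\le\frac{2L}{(N\lambda)^{1/4}}\le\frac2{c_0},$$

and Proposition 1 gives the claim. The bounds on $J_t$ and $T_t$ follow from their definitions. □

**Lemma 3.** *We have $k\le2Qd$ and $\|C_\lambda^{1/2}h\|\le6R\lambda^r$. For $\hat C\in\{\hat C_0,\hat C'\}$ and every $t$,*
$$\|\Sigma_t^{-1/2}(P\hat Ch-\lambda_tPf_{\mathcal H})\|\le10R\lambda_t^r.$$

*Proof.* Apply Lemma 2 to the centers. A unit vector $v\in V$ satisfies $\frac32\langle v,C_\lambda v\rangle>3\lambda$, so $\langle v,Cv\rangle>\lambda$. Thus $C$ has at least $k$ eigenvalues above $\lambda$, and $k\le2\mathcal N(\lambda)\le 2Qd$.

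On $V^\perp$, the same lemma gives $\|(I-P)C_\lambda^{1/2}\|^2\le6\lambda$. As in Rudi et al. (2015), Cordes' inequality yields

$$\|C_\lambda^{1/2}h\|\le R\,\|C_\lambda^{1/2}(I-P)\|\,\|(I-P)C_\lambda^{r-1/2}\|\le R(6\lambda)^r.$$

Since $\hat C\preceq\frac32C_\lambda$,
$$\|\Sigma_t^{-1/2}P\hat Ch\|\le\|\Sigma_t^{-1/2}P\hat C^{1/2}\|\,\|\hat C^{1/2}h\|\le\tfrac32\|C_\lambda^{1/2}h\|\le9R\lambda^r.$$

Finally,
$$\|\Sigma_t^{-1/2}Pf_{\mathcal H}\|=\sup_{0\ne v\in V}\frac{\langle v,f_{\mathcal H}\rangle}{\|C_{\lambda_t}^{1/2}v\|}\le\|C_{\lambda_t}^{-1/2}f_{\mathcal H}\|\le R\lambda_t^{r-1}.\qquad\square$$

In operator norm, $T_t$ gains a factor $a_t$. The next lemma shows that in Hilbert–Schmidt norm it gains the smaller factor $a_{t-1}$.

**Lemma 4.** *We have $\|U_0\|_F^2\le kz/(N\lambda)$.*

*Proof.* Since $J_t\Delta_t=\Delta_t-J_t\Delta_t^2$,

$$U_{t-1}=U_t\Delta_tO_t-U_tJ_t(\Delta_t^2+\Delta_t')O_t.$$

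By Lemma 2 and $a_t^2\le a_{t-1}$, the second term has Hilbert–Schmidt norm at most $a_{t-1}\|U_t\|_F/4$.

For the first term, condition on the centers, $D'$ and $\mathcal B_{t+1},\dots,\mathcal B_M$. This fixes $U_t$ and leaves $\mathcal B_t$ i.i.d. The term is the centered average over $\mathcal B_t$ of

$$X=\big(U_t\Sigma_t^{-1/2}\phi(x)\big)\otimes\big(\Sigma_{t-1}^{-1/2}\phi(x)\big).$$

Here $\|X\|_F\le\|U_t\|_F/\sqrt{\lambda_t\lambda_{t-1}}$ and $\mathbb E\|X\|_F^2\le\|U_t\|_F^2/\lambda_{t-1}$. Proposition 2 and Eq.(4) bound the average by

$$c\|U_t\|_F\sqrt{\frac L{n\lambda_{t-1}}}\Big(1+\sqrt{\frac L{n\lambda_t}}\Big)\le\frac{a_{t-1}}4\|U_t\|_F.$$

Thus $\|U_{t-1}\|_F\le a_{t-1}\|U_t\|_F$. The claim follows from $\|U_M\|_F^2=k$ and $\prod_{t<M}a_t^2=z/(N\lambda)$. □

*Proof of Theorem 1.* Condition on the centers. Let $\zeta$ average $(y-f_{\mathcal H}(x))\phi(x)$ over $n'$ samples that are independent of an operator $U$ on $V$. These summands have mean zero. Proposition 2 with $s=b\|U\|_F$ and scale $b\|U\|_F/\sqrt\lambda$ gives, when $u\le n'\lambda$,

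$$\|U\Sigma_t^{-1/2}\zeta\|\le cb\|U\|_F\sqrt{u/n'}. \tag{6}$$

*The sum in Eq.(5).* Put $\Gamma=R+b\sqrt{Q\log(4/\delta)}$. Apply Eq.(6) to $\zeta'$ with $U=I$, $t=M$ and $\tau=\delta/2$. Since $\Sigma_t\succeq\Sigma_M$, we obtain $\|\Sigma_t^{-1/2}\zeta'\|\le c\Gamma\lambda^r$ for all $t$. Also $\|\Sigma_t^{-1/2}\omega_t\|\le\sqrt{k/N}$, because $N\lambda\ge1$.

With Lemma 3, this gives $\|w_t\|\le c\Gamma\lambda_t^r$. Lemma 2 and Eq.(4) give $\|U_t\|\lambda_t^r\le4^{t-M}\lambda^r$. Hence the sum has norm at most $c\Gamma\lambda^r$.

*The initial noise.* Write $J_0=I-J_0\Delta_0$. The operator $U_0$ is independent of $\mathcal B_0$, and $L/n\le\lambda/z$. By Eq.(6) and Lemma 4,

$$\|U_0\Sigma_0^{-1/2}\zeta_0\|\le cb\sqrt{\frac{kz}{N\lambda}}\sqrt{\frac\lambda z}=cb\sqrt{\frac kN}.$$

By Lemma 2 and Eq.(6) with $U=I$,

$$\|U_0J_0\Delta_0\Sigma_0^{-1/2}\zeta_0\|\le\Big(\prod_{t=0}^Ma_t\Big)\,cb\sqrt{k\lambda}=cb\sqrt{\frac kN}.$$

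Since $k/N\le2Q\lambda^{2r}$, we conclude that
$$\|f_M-f_{\mathcal H}\|_\rho\le\|v_M\|+\|C_\lambda^{1/2}h\|\le c\Gamma\lambda^r.$$

*Message length.* The recursion for $v_t$ and the bounds above give $\|v_t\|\le c\Gamma$, so $\|f_t\|\le c\Gamma\sqrt N$. Assumption 2 gives $\max_i|y_i|\le R+cbL$ with probability at least $1-\delta/4$. Every uploaded coordinate is therefore a multiple of $1/N$ of magnitude $\mathcal O(N^2)$, and takes $\mathcal O(\log N)$ bits. The total failure probability is at most $\delta$. □

## C. Proof of Theorem 2

We first prove a non-asymptotic statement. From here on, $z$ is a free parameter.

**Proposition 4.** *Let $M\ge1$, $\ell=M+1$ and $\eta=10^{-4\ell}$. Suppose $\nu\in(0,1]$ and $z\ge1$ satisfy*

$$z^{S_M}\le\nu^{1-2r-\gamma},\qquad \nu^{-\gamma}z^{1-q^M}\ge\eta^{-2},\qquad n_0\le z/\nu,\qquad B\le\eta^2\nu^{-2\gamma}z^{2-q^M-q^{M-1}}. \tag{7}$$

*There are a kernel and a two-processor partition rule such that, for any $N\ge n_0$, every $(M,B,n_0)$-protocol has squared error at least $\eta^{\ell+1}\nu^{2r}$ with probability at least $1/2$ for some $\rho$ satisfying Assumptions 1–4 with $b=3$, $Q=R=1$.*

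The last block of coefficients of the target will be close to a product of $M+1$ random matrices, held alternately by the two processors. Each round can pass the product through only one more matrix.

### C.1. Construction of the Hard Distributions

Set $\pi=\nu^{1-\gamma}/\ell$ and $k_0=1$. For $1\le t\le\ell$, set

$$\nu_t=\nu z^{q^{\ell-t}-1},\qquad k_t=\lfloor\pi/\nu_t\rfloor,\qquad \alpha_1^2=\eta\nu_1^{2r}\nu^{\gamma-1},\qquad \alpha_t^2=\frac{\eta\nu}{z\nu_t}\quad(t\ge2).$$

By Eq.(7), $1/\eta\le k_1\le\dots\le k_\ell$, $\pi/\nu_t\le2k_t$ and $B\le\eta k_1k_2$. For all $t\ge1$,

$$\alpha_t^2\le\frac{\eta\nu}{z\nu_t}\le\eta,\qquad \pi\alpha_1^2\cdots\alpha_t^2=\frac{\eta^t\nu_t^{2r}}\ell. \tag{8}$$

For $t=1$, the first inequality is equivalent to $z^{S_M}\le\nu^{1-2r-\gamma}$.

Draw independent matrices $Z_t\in\mathbb R^{k_t\times k_{t-1}}$, each standard Gaussian conditioned on $\|Z_t\|\le3\sqrt{k_t}$. Put $A_t=\alpha_tZ_t/\sqrt{k_t}$, so that $\|A_t\|\le3\alpha_t$.

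**Lemma 5.** *For $A\in\mathbb R^{k'\times k}$ with $\|A\|\le1/2$, there is a law $\mathcal P_A$ of pairs $(g,g')$ such that $\|g\|^2/k+\|g'\|^2/k'=2$, the second-moment matrix is*
$$\Xi=\begin{pmatrix}I&-A^\top\\-A&I\end{pmatrix},$$
*and $\mathrm{KL}(\mathcal P_A\|\mathcal P_0)\le2\|A\|_F^2$.*

*Proof.* Let $\Omega=\operatorname{diag}(I/(2k),I/(2k'))$ and $w(\xi)=\xi^\top\Omega\xi$. Draw $\xi$ from the probability measure $w\cdot\mathsf N(0,\Xi)$ and output $\xi/\sqrt{w(\xi)}$. The first two claims follow directly.

The log-likelihood ratio of $\xi$ against the case $A=0$ is
$$\psi=\tfrac12\xi^\top(I-\Xi^{-1})\xi-\tfrac12\log\det\Xi.$$
By data processing, the divergence is at most $\mathbb E[w\psi]=\mathbb E\psi+\operatorname{Cov}(w,\psi)$, computed under $\mathsf N(0,\Xi)$. We have

$$\mathbb E\psi=-\tfrac12\log\det(I-A^\top A)\le\|A\|_F^2,$$
$$\operatorname{Cov}(w,\psi)=\operatorname{Tr}\big(\Omega(\Xi^2-\Xi)\big)=\Big(\frac1{2k}+\frac1{2k'}\Big)\|A\|_F^2\le\|A\|_F^2.\qquad\square$$

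A sample consists of a type and blocks $g_t\in\mathbb R^{k_t}$ for $0\le t\le\ell$.

- Each type $t\in\{1,\dots,\ell\}$ has probability $\pi$. For this type, $(g_{t-1},g_t)\sim\mathcal P_{A_t}$ and all other blocks vanish.
- With the remaining probability, the type is $0$ and all blocks vanish.

Set $y=-g_0$ and $x=(\text{type},g_1,\dots,g_\ell)$. Odd types go to the first processor and even types to the second. On the domain $\sum_{t\ge1}\|g_t\|^2/k_t\le2$, define

$$K(x,x')=\frac1{3\pi}\sum_{t=1}^\ell\nu_t\langle g_t,g_t'\rangle.$$

Then $K(x,x)\le1$, and $\mathcal H$ consists of the functions $f_\theta(x)=\sum_{t\ge1}\langle\theta_t,g_t\rangle$. Finally, put $\alpha=\alpha_1\cdots\alpha_\ell$, $s_0=1$ and $s_t=Z_ts_{t-1}/\sqrt{k_t}$.

**Lemma 6.** *Every such distribution satisfies Assumptions 1–4 with $b=3$ and $Q=R=1$. Writing $f_{\mathcal H}=f_\theta$, we have for every $\hat\theta$*

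$$\|f_{\hat\theta}-f_{\mathcal H}\|_\rho^2\ge\frac\pi2\|\hat\theta_\ell-\theta_\ell\|^2,\qquad \|\theta_\ell-2^{-M}\alpha s_\ell\|\le\frac{2^{-M}\alpha}8. \tag{9}$$

*Proof.* The second-moment matrix of $(g_1,\dots,g_\ell)$ is $\pi\Psi$. Here $\Psi$ is symmetric and block tridiagonal, with diagonal $2I,\dots,2I,I$ and subdiagonal $-A_2,\dots,-A_\ell$. Its off-diagonal part has norm at most $6\sqrt\eta$, so $I/2\preceq\Psi\preceq3I$. This proves Assumption 1 and the first inequality.

The normal equations are $\Psi\theta=(A_1,0,\dots,0)$. With $\theta_0=1$, block elimination gives

$$\theta_t=E_t^{-1}A_t\theta_{t-1},\qquad E_\ell=I,\qquad E_t=2I-A_{t+1}^\top E_{t+1}^{-1}A_{t+1}.$$

By downward induction, $E_t\succeq I$ and $\|E_t^{-1}-I/2\|\le5\eta$ for $t\le M$. Hence $\|\theta_t\|\le3^t\alpha_1\cdots\alpha_t$. Replacing $E_1^{-1},\dots,E_M^{-1}$ by $I/2$ one at a time gives
$$\|\theta_\ell-2^{-M}\alpha s_\ell\|\le5M\eta3^\ell\alpha\le2^{-M}\alpha/8.$$

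Let $\Lambda=\operatorname{diag}(\nu_tI_{k_t})$. In orthonormal coordinates of $\mathcal H$, $C=\Lambda^{1/2}\Psi\Lambda^{1/2}/3$ and $f_{\mathcal H}=\sqrt{3\pi}\,\Lambda^{-1/2}\theta$. Thus $\Lambda/6\preceq C\preceq\Lambda$, and

$$\mathcal N(\mu)\le\sum_tk_t(\nu_t/\mu)^\gamma\le\ell\pi\nu^{\gamma-1}\mu^{-\gamma}=\mu^{-\gamma}.$$

The power $2r-1\in[0,1]$ is operator monotone, so $C^{1-2r}\preceq6\Lambda^{1-2r}$. By Eq.(8),

$$\|C^{1/2-r}f_{\mathcal H}\|^2\le18\pi\sum_t\nu_t^{-2r}\|\theta_t\|^2\le\frac{18}\ell\sum_t(9\eta)^t\le1.$$

In particular $|f_{\mathcal H}(x)|\le1$. Since $|y|\le\sqrt2$, Assumption 2 holds with $b=3$. □

### C.2. Elimination of Rounds

Fix the randomness of the protocol, and make the types of all samples public. The types are independent of the matrices. Give each processor the matrices $Z_t$ of its own parity. Let $\mathcal G$ denote the standard Gaussian law on matrices of the relevant size.

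**Lemma 7.** *Let $\mathcal F$ be a $\sigma$-field determined by $D_0$, the types, the messages and $(Z_s)_{s\ne t}$. If $t=1$, assume that it involves no messages. Then*
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z_t\mid\mathcal F)\,\|\,\mathcal G\big)\le38\eta k_{t-1}k_t.$$

*Proof.* The left side equals the mutual information $I(Z_t;\mathcal F)$ plus $\mathrm{KL}(\operatorname{law}(Z_t)\|\mathcal G)$. The latter is at most $\log2\le\eta k_{t-1}k_t$.

To bound the former, condition on the other matrices, which are independent of $Z_t$. Compare the law of $D_0$ with its law when $A_t=0$. By Lemma 5 and Eq.(8), $D_0$ carries information at most

$$2n_0\pi\,\mathbb E\|A_t\|_F^2\le18\,\frac z\nu\,\pi\alpha_t^2k_{t-1}\le36\eta k_{t-1}k_t.$$

The types in $D'$ add nothing. For $t\ge2$, the messages add at most $B\le\eta k_{t-1}k_t$. □

Let $\mathcal F_t$ be generated by $D_0$, the types, the messages of rounds $1,\dots,t$, and $Z_1,\dots,Z_t$. Put $\mathcal G_t=\mathsf N(0,I_{k_t}/k_t)$ and

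$$\varepsilon_t^2=\mathbb E\,W_2^2\big(\operatorname{law}(s_t\mid\mathcal F_{t-1}),\,\mathcal G_t\big).$$

**Lemma 8.** *We have $\varepsilon_\ell\le7\cdot3^\ell\sqrt\eta$.*

*Proof.* Lemma 7 and Proposition 3 give $\varepsilon_1^2\le76\eta$. It suffices to show that $\varepsilon_{t+1}\le3\varepsilon_t+13\sqrt\eta$ for $1\le t\le M$.

*Step 1: independence.* Call a processor's matrices and data its input. The two inputs are independent given $\mathcal F_0$, because the law of a sample of type $t$ depends only on $Z_t$. Revealing a function of one input and of the information already revealed preserves this conditional independence. It also leaves the conditional law of the other input unchanged.

Call the owner of $Z_t$ Alice and the owner of $Z_{t+1}$ Bob. Let $\mathcal F'$ be $\mathcal F_{t-1}$ together with Bob's message in round $t$. Given $\mathcal F_{t-1}$, the vector $s_t$ is a function of Alice's input. Passing from $\mathcal F'$ to $\mathcal F_t$ reveals only her message and $Z_t$. Therefore

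$$\operatorname{law}(s_t\mid\mathcal F')=\operatorname{law}(s_t\mid\mathcal F_{t-1}),\qquad \operatorname{law}(Z_{t+1}\mid\mathcal F_t)=\operatorname{law}(Z_{t+1}\mid\mathcal F')=:\mathcal Q.$$

For $v\in\mathbb R^{k_t}$ and $Z\sim\mathcal Q$, define
$$\Phi(v)=W_2\big(\operatorname{law}(Zv/\sqrt{k_{t+1}}),\,\mathcal G_{t+1}\big).$$
The function $\Phi$ is $\mathcal F'$-measurable. It is $3$-Lipschitz because $\|Z\|\le3\sqrt{k_{t+1}}$. Since $s_t$ is $\mathcal F_t$-measurable, $\varepsilon_{t+1}^2=\mathbb E\,\Phi(s_t)^2$.

*Step 2: a uniform direction.* Under $\mathcal G$, the images of an orthonormal basis $v_1,\dots,v_{k_t}$ are independent standard Gaussian vectors. Relative entropy with respect to a product measure dominates the sum over its marginals, so

$$\sum_i\mathrm{KL}\big(\operatorname{law}(Zv_i)\,\|\,\mathsf N(0,I)\big)\le\mathrm{KL}(\mathcal Q\|\mathcal G).$$

Average over uniformly random bases, and apply Proposition 3 and Lemma 7. For an independent uniform unit vector $v$,

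$$\mathbb E\,\Phi(v)^2\le\frac{2\,\mathbb E\,\mathrm{KL}(\mathcal Q\|\mathcal G)}{k_tk_{t+1}}\le76\eta.$$

*Step 3: the actual direction.* Given $\mathcal F'$, couple $s_t$ optimally with $\xi\sim\mathcal G_t$. Then $\mathbb E\|s_t-\xi\|^2=\varepsilon_t^2$, and

$$\Phi(s_t)\le\Phi(\xi/\|\xi\|)+3\big|\|\xi\|-1\big|+3\|s_t-\xi\|.$$

Also $\mathbb E(\|\xi\|-1)^2\le\mathbb E(\|\xi\|^2-1)^2=2/k_t\le2\eta$. Minkowski's inequality gives
$$\varepsilon_{t+1}\le\sqrt{76\eta}+3\sqrt{2\eta}+3\varepsilon_t\le13\sqrt\eta+3\varepsilon_t.\qquad\square$$

### C.3. Proof of Theorem 2

*Proof of Proposition 4.* Write the output as $f_{\hat\theta}$. The vector $\hat s=2^M\hat\theta_\ell/\alpha$ is $\mathcal F_M$-measurable. Given $\mathcal F_M$, couple $s_\ell$ optimally with $\xi\sim\mathcal G_\ell$. By the inequalities of Anderson and Chebyshev,
$$\Pr(\|\xi-\hat s\|\le1/2)\le\Pr(\|\xi\|\le1/2)\le4/k_\ell\le4\eta.$$
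By Lemma 8 and Markov's inequality, $\Pr(\|s_\ell-\xi\|>1/4)\le784\cdot9^\ell\eta$.

Hence $\|\hat s-s_\ell\|\ge1/4$ with probability at least $1/2$. On this event, Eqs.(8) and (9) give

$$\|f_{\hat\theta}-f_{\mathcal H}\|_\rho^2\ge\frac\pi2\Big(\frac{2^{-M}\alpha}8\Big)^2=\frac{\eta^\ell\nu^{2r}}{128\,\ell\,4^M}\ge\eta^{\ell+1}\nu^{2r}.$$

This holds for every value of the protocol's randomness. After averaging over that randomness, some fixed choice of $Z_1,\dots,Z_\ell$ has failure probability at least $1/2$. □

*Proof of Theorem 2.* Choose a constant $\kappa\ge1$ with $\eta^{\ell+1}\kappa^{2r}\ge A$. Put $\nu=\kappa\lambda$ and $z=\nu^{(1-2r-\gamma)/S_{M+j}}$, so that $z\asymp(N\lambda)^{1/S_{M+j}}$. For large $N$, we have $\nu\le1\le z$, and the first and third conditions of Eq.(7) hold.

Since $2(q-1)\ge1>\beta_j$,

$$\frac{q^M+q^{M-1}-2}{S_{M+j}}=\frac{\beta_jq^{M+j+1}-2(q-1)}{q^{M+j+1}-1}<\beta_j.$$

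Thus, for some $\epsilon'>0$ and all large $N$,
$$\nu^{-2\gamma}z^{2-q^M-q^{M-1}}\ge N^{\epsilon'}d^2(N\lambda)^{-\beta_j}\ge N^{\epsilon'}\max(B,d).$$
The last step uses $\beta_j(2r+\gamma-1)\le\gamma$. This gives the fourth condition. Dividing by $\nu^{-\gamma}z^{1-q^{M-1}}\le d$ gives the second. Proposition 4 now proves the theorem. □

## D. Proof of Corollary 2

For $M=\lceil\log_q\log N\rceil$, we have $S_M\ge\log N$, so $(N\lambda)^{1/S_M}\le3$. Theorem 1 applies for large $N$. It uses $n_0=\mathcal O(\lambda^{-1}\log N\log\log N)$ and $\mathcal O(Md\log N)$ bits per processor.

Conversely, take two processors and let $1\le M\le\log_q\log N-4\log_q\log\log N$. Put $\kappa=\exp((\log\log N)^3)$, $\nu=\kappa\lambda$ and $z=\kappa^2$. Then $q^M\log z=o(\log N)$, so $\kappa$, $z^{S_M}$ and $1/\eta$ are all $N^{o(1)}$. Moreover, $z/\nu=\kappa/\lambda\ge n_0$ for large $N$, and $B\le2d^{2-\epsilon}$. Hence Eq.(7) holds for large $N$.

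Since $\log(\eta^{-\ell-1})=\mathcal O((\log\log N)^2)$, the factor $\eta^{\ell+1}\kappa^{2r}$ tends to infinity. By Proposition 4, with probability at least $1/2$ the error exceeds the optimal rate by this unbounded factor. □
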